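\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\psucc}{P_{succ}}
\newcommand{\pbest}{P_{best}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Exactly Optimal Committee in Proof of Stake Governance,\\ for Regular Costs and Budgets That Pay for Many Representatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birmpas, Lazos, Markakis and Penna model proof-of-stake governance as a binary election in which delegation representatives (DReps) pay for their accuracy and gain voting power in proportion to their effort. They ask which committee is most likely to be right under a given budget. We solve this problem exactly, over all effort profiles, when the cost is regular and the budget pays for sufficiently many DReps. Regularity means that the price per unit of Chernoff information has a smooth, nondegenerate and well separated minimum at a positive effort, and that much higher affordable efforts cost more than twice this price.

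Under these conditions, every optimal committee has an odd number of members with identical effort, and no other way of counting votes does better. An explicit formula gives its size, up to a choice between adjacent odd numbers near the switching points. The number of DReps required depends only on a regularity constant and on the tolerance in that formula, so the result covers low as well as high accuracy. The factor two cannot be lowered. When the cost is known and there is a spare candidate, a simple reward scheme makes every pure equilibrium optimal. For arbitrary costs and budgets, we also give a two-sided test, with optimal constants, for comparing odd equal-effort committees.
\end{abstract}

\section{Introduction}

A community that pays people to decide on its behalf must choose between a few who study each question deeply and many who study it briefly. It can also mix the two, for instance by surrounding a handful of experts with cheaper generalists. The trade-off is an old one in social choice, and it has become an engineering question for Proof-of-Stake (PoS) blockchains. There, stakeholders hand their voting power to delegation representatives (DReps), whose compensation has to be written into the protocol.

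Birmpas, Lazos, Markakis and Penna \cite{BLMP} gave a model for this setting. A DRep who exerts effort $x$ pays $c(x)$, votes correctly with probability $1/2+x$, and attracts delegation in proportion to $x$. Their benchmark is the largest probability of a correct decision that a budget $B$ can buy. They identified cases, such as concave costs, where a single DRep attains it. Otherwise they restricted attention to equal efforts, and even under that restriction they left the optimal size open.

Two questions therefore remain. Is anything lost by asking all DReps for the same effort, as their Threshold$(k)$ reward scheme does? And how many DReps should there be? The first does not yield to a convexity argument. Two DReps succeed with probability $1/2+\max\{x_1,x_2\}$, so equal efforts are the worst way for them to share a budget. In larger committees, a change of efforts also changes the winning coalitions.

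\subsection{Contribution}

We measure an effort $x$ by its information $I(x)=-\frac12\ln(1-4x^2)$, and let $x_*$ be the affordable effort with the lowest price $c(x)/I(x)$. Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:opt}. It assumes that the instance is regular (Definition~\ref{def:regular}) and that $B/c(x_*)$ is large. It states that, among \emph{all} affordable profiles with any number of DReps, every optimum is an odd committee with equal efforts. Its size is the odd integer nearest to
\begin{equation}\label{eq:intro}
\frac{B}{c(x_*)}-\frac1\chi\left(\frac{1}{4x_*^2}-\frac{1}{2I(x_*)}\right)+o(1),
\end{equation}
where $\chi$ is the curvature of the price at its minimum. The optimality is exact: every unequal profile is strictly worse, even if its votes are counted in the best possible way. The theorem is uniform over cost functions, and so does not require the success probability to be close to one. We prove that a threshold on $B/c(x_*)$ exists, but we do not compute it.

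One of the regularity conditions is that experts cost more than twice the lowest price. Theorem~\ref{thm:large} shows that two is the exact boundary. If the marginal price of expertise has a limit below it, a single DRep is the unique optimum for all large budgets.

Sections~\ref{sec:warmup} and~\ref{sec:mech} prepare the ground and need no regularity. The first compares two odd equal-effort committees of arbitrary sizes. The second gives a reward scheme whose only pure equilibrium, up to renaming, is a prescribed equal-effort committee that spends the whole budget. It needs one more candidate than there are seats. Together with Theorem~\ref{thm:main}, it attains the benchmark exactly.

Section~\ref{sec:app} treats power costs with a participation cost, and S-shaped learning curves. For the curves studied in \cite{BLMP}, one DRep is optimal at every budget, which corrects an observation made there. If accuracy has any ceiling below one, the optimal size instead grows linearly with the budget.

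\subsection{Related work}

The closest work is \cite{BLMP}. Beccuti and Schneider \cite{BS} add strategic voting to that model, for linear costs and a given committee size. Costly information in committees whose members care about the outcome is studied in \cite{GMT,Mar}. The trade-off between size and competence under simple majority is examined in \cite{KP,AM}. The optimal weights for given competences are the log-odds \cite{NP}.

That Chernoff information per unit cost governs large experiments is a known idea. Moscarini and Smith \cite{MS} use Chernoff information to describe the demand for many identical signals. In distributed detection, Tsitsiklis \cite{Tsi} showed that identical sensors attain the optimal error exponent. Chamberland and Veeravalli \cite{CV} obtained this under a total power constraint, with information per unit of power as the criterion. Chen and Papamarcou \cite{CP} compare identical and optimal sensors up to constant factors. Such results account for the first term of \eqref{eq:intro} when the error is exponentially small. They cannot identify the optimum, since changing a bounded number of members leaves the exponent unchanged.

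The dependence of tail probabilities on a lattice goes back to Bahadur and Ranga Rao \cite{BR}, and we borrow Haagerup's way of bounding a product of cosines \cite{Haa}. Yu \cite{Yu} recently gave a sharp second-order Gaussian approximation for the first absolute moment of a Rademacher sum. The differences that decide our problem appear at that order and below it.

\section{The delegation model}\label{sec:model}

We use the model of \cite{BLMP}. One of two equally likely outcomes is correct. Each of $n$ DReps picks an effort $x_i\in[0,1/2]$ and votes correctly with probability $1/2+x_i$, independently of the others. Her share of the delegation is $w_i=x_i/\sum_jx_j$, with all shares zero if nobody works. We call her \emph{active} if $x_i>0$.

The common cost $c:[0,1/2]\to[0,\infty]$ has $c(0)=0$. It is nondecreasing, strictly increasing where finite, and continuous on $(0,1/2]$. A jump at zero is a participation cost, and an infinite value marks an accuracy that is out of reach.

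\paragraph{Rewards and equilibria.} A reward scheme pays $f_i(\mathbf w)\ge0$ with $\sum_if_i(\mathbf w)\le B$, and DRep $i$ has utility $f_i(\mathbf w)-c(x_i)$. Equilibria are pure Nash equilibria.

\paragraph{Objective.} We write $\psucc(\x)$ for the probability that the $\mathbf w$-weighted majority is correct, with ties broken by a fair coin. For $k$ active DReps with equal effort $x$ we write $\psucc(x,k)$. Let $\pbest(\x)$ be the success probability of the best rule for aggregating the votes. Then $\psucc\le\pbest$, with equality when the active efforts are equal.

\paragraph{Optimization benchmark.} A profile is \emph{affordable} if $\sum_ic(x_i)\le B$. Every equilibrium of every scheme is affordable, because zero effort secures a nonnegative utility. We let $OPT(c,B)$ be the supremum of $\psucc$ over affordable profiles with any number of DReps.

\paragraph{Information and its price.} The information of an effort $x$ is
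\[
I(x)=-\tfrac12\ln(1-4x^2)=\ln\cosh\lambda,\qquad\text{where }\tanh\lambda=2x .
\]
An information level $y>0$ has cost $\Gamma(y)=c(I^{-1}(y))$ and \emph{price} $r(y)=\Gamma(y)/y$. It is affordable if $\Gamma(y)\le B$. We also use the function
\[
\omega(y)=\frac{1}{1-e^{-2y}}-\frac1{2y}=\frac12\Big(1+\coth y-\frac1y\Big),
\]
which is Lipschitz and increases from $1/2$ to $1$.

\section{Warmup: Comparing Equal-Effort Committees}\label{sec:warmup}

An even equal-effort committee is exactly as accurate as the same committee with one member removed, so we consider odd sizes. In \cite{BLMP}, three DReps are compared with one, and larger sizes are left open. The next lemma gives the rate at which size can be traded for information.

\begin{lemma}\label{le:exchange}
For real $k\ge1$, let $g_k(t)=A_ke^{-kt}(e^{2t}-1)^{-1/2}$, with $A_k$ chosen to make $g_k$ a probability density on $(0,\infty)$. Let $Q_k(y)=\int_y^\infty g_k$. Then $\sqrt{2k/\pi}\le A_k\le\sqrt{2(k+1)/\pi}$, and $\psucc(x,k)=1-\frac12Q_k(I(x))$ for odd $k$. Moreover,
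\[
\frac{\partial Q_k(y)}{\partial k}=-\frac{y\,g_k(y)}{k+\alpha_k(y)},\qquad\text{where }\ \frac12<\alpha_k(y)<1\ \text{ and }\ \alpha_k(y)=\omega(y)+O(1/k),
\]
uniformly in $y>0$.
\end{lemma}

\begin{theorem}\label{thm:compare}
Let $k<k'$ be odd and let $x,x'\in(0,1/2)$.
\begin{enumerate}
\item If $(k'+1)I(x')\ge(k+1)I(x)$, then $\psucc(x',k')>\psucc(x,k)$.
\item If $(k'+\frac12)I(x')\le(k+\frac12)I(x)$, then $\psucc(x',k')<\psucc(x,k)$.
\end{enumerate}
The constant $1$ cannot be lowered and the constant $\frac12$ cannot be raised.
\end{theorem}

\begin{proof}
Along a curve on which $(t+a)y(t)$ is constant, Lemma~\ref{le:exchange} gives
\[
\frac{d}{dt}Q_t(y(t))=y\,g_t(y)\left(\frac1{t+a}-\frac1{t+\alpha_t(y)}\right).
\]
This is negative for $a=1$ and positive for $a=1/2$. Both claims follow, since $Q_{k'}$ is decreasing. For $a\in(1/2,1)$, the difference $\omega(y)-a$ takes both signs as $y$ varies. For large $k$ the derivative has the sign of this difference on all of $[k,k+2]$, so both claims fail with the constant $a$.
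\end{proof}

\begin{remark}
Since $I(x)/x^2$ increases in $x$, the quantity $(k+\frac12)I(T/k)$ decreases in $k$. Under a linear cost, odd committees that spend the whole budget therefore get worse as they grow. For these committees, this is the monotonicity postulated in Assumption~1 of \cite{BLMP}.
\end{remark}

\section{A Mechanism with a Unique Equilibrium}\label{sec:mech}

Suppose that $x^*(k)\in(0,1/2)$ satisfies $c(x^*(k))=B/k$. The Threshold$(k)$ scheme of \cite{BLMP} pays $B/k$ to each DRep with $w_i\ge1/k$. It has an equilibrium in which $k$ DReps exert $x^*(k)$, but also equilibria with efforts down to $(1-1/k)x^*(k)$. The reason is that an entrant must exceed the incumbents by a margin. The following variant, which we call Leaders$(k)$, removes the margin.
\begin{itemize}
\item If fewer than $k$ DReps have a positive share, each of them receives $B/k$.
\item Otherwise, each DRep with the largest share receives $B/k$, provided that at most $k$ DReps have that share.
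\end{itemize}
Nobody else is paid, so the budget is respected.

\begin{theorem}\label{thm:leaders}
Let $2\le k<n$, and suppose that $x^*(k)$ exists. The pure equilibria of Leaders$(k)$ are exactly the profiles in which $k$ DReps exert $x^*(k)$ and the others are inactive.
\end{theorem}

\begin{proof}
If nobody is active, entering with an effort below $x^*(k)$ is profitable. If between $1$ and $k-1$ DReps are active, each can lower her effort and keep her reward. So in equilibrium at least $k$ are active, and all of them are paid, since otherwise one would quit. Hence exactly $k$ are active, with a common effort $x\le x^*(k)$. If $x<x^*(k)$, an inactive DRep profits from any effort strictly between the two.

Conversely, at the stated profile all utilities are zero. A deviator is paid only if her effort exceeds $x^*(k)$, which costs more than $B/k$.
\end{proof}

\section{Optimal Solutions}\label{sec:opt}

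We now drop the restriction to equal efforts.

\subsection{Falling price: One DRep is optimal}

\begin{lemma}\label{le:one}
Every profile satisfies $\pbest(\x)\le\frac12+I^{-1}(J)$, where $J=\sum_iI(x_i)$. If $r$ is nonincreasing, one DRep is optimal for every budget.
\end{lemma}

\begin{proof}
The distributions of the votes under the two outcomes have total variation distance $2\pbest-1$ and Bhattacharyya coefficient $e^{-J}$. The classical inequality between the two \cite{Kai} reads $2\pbest-1\le\sqrt{1-e^{-2J}}$, which is the first claim. The second is trivial if $c(1/2)\le B$. Otherwise, an affordable profile with positive levels $y_i$ has $\Gamma(J)=Jr(J)\le\sum_iy_ir(y_i)\le B$.
\end{proof}

\subsection{Regular price: An odd equal-effort committee is optimal}

Committees become useful when the price eventually rises. The following conditions involve only its shape relative to its minimum.

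\begin{definition}\label{def:regular}
Let $M\ge2$. An instance $(c,B)$ with $c(1/2)>B$ is \emph{$M$-regular} if there is a level $y_*=I(x_*)\in(0,M]$ for which the excess price $\rho(z)=r(zy_*)/r(y_*)-1$ satisfies the following.
\begin{itemize}
\item[(R1)] $\rho(z)\ge\frac1M\min\{1,(z-1)^2\}$ whenever $zy_*$ is affordable.
\item[(R2)] On $|z-1|\le1/M$, the function $\rho$ is $C^3$ and its first three derivatives are bounded by $M$.
\item[(R3)] $r(y)\ge(2+\frac1M)\,r(y_*)$ for every affordable $y>My_*$.
\end{itemize}
For such an instance we put
\[
K=\frac{B}{c(x_*)},\qquad \chi=\rho''(1),\qquad \Delta=\frac{\omega(y_*)}{\chi}.
\]
\end{definition}

Once $K\ge3$, the window in (R2) is affordable, so $\rho'(1)=0$ and $2/M\le\chi\le M$. No convexity is assumed, and $y_*$ may be arbitrarily small.

\begin{theorem}\label{thm:main}
For all $M\ge2$ and $\delta>0$ there is a $K_0$ such that the following holds for every $M$-regular instance with $K\ge K_0$. The suprema of $\psucc$ and $\pbest$ over all affordable profiles are equal and are attained. In every profile that attains either of them, the number $k$ of active DReps is odd, each of them exerts the effort $x^*(k)$, and
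\[
|k-(K-\Delta)|\le1+\delta .
\]
\end{theorem}

In particular, the optimum is unique up to renaming unless $K-\Delta$ is within $\delta$ of an even integer.

\begin{proof}[Proof Idea]
The full proof is in Appendix~\ref{app:main}. The vote of an expert is the sign of a Gaussian signal with at most twice her information. By (R3), we can replace all experts by such a signal and still regard it as overpriced.

We then write the failure probability as a Fourier integral. Its central part depends, up to a small error, only on the total information. Its outer part is worth a bounded number of DReps, so a good profile wastes only a bounded amount. For such profiles, the outer part is the average of a periodic function that is smallest at the odd integers. An odd equal-effort committee is thus best in both parts at once, which forces any rival to be close to it.

Finally, a rival at a small distance $d$ wastes order $d^2$ of the budget. An odd committee has no ties, so the changed winning coalitions gain only order $d^4$.
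\end{proof}

Theorems~\ref{thm:leaders} and~\ref{thm:main} together solve the design problem in this regime.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:main}, let $k$ be an optimal size and let $n>k$. Every pure equilibrium of Leaders$(k)$ succeeds with probability exactly $OPT(c,B)$. No pure equilibrium of any reward scheme does better, whatever rule is used to aggregate the votes.
\end{corollary}

\subsection{Large budgets: The factor two decides}

\begin{theorem}\label{thm:large}
Fix a cost with $c(1/2)=\infty$, and let $r_*=\inf_yr(y)$.
\begin{enumerate}
\item Suppose that $r$ has a unique minimizer $y_*$, is $C^3$ near it with $r''(y_*)>0$, and satisfies $\liminf_{y\to0}r(y)>r_*$ and $\liminf_{y\to\infty}r(y)>2r_*$. Then, for each $\delta>0$, the conclusions of Theorem~\ref{thm:main} hold for all large $B$.
\item Suppose that $\Gamma'(y)$ exists for large $y$ and tends to a limit $r_\infty\in(0,2r_*)$. Then, for all large $B$, a single DRep is the unique optimum.
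\end{enumerate}
\end{theorem}

The condition at zero in the first part holds for every concave-convex cost, and for every cost with a participation cost, because then $r(y)\to\infty$ as $y\to0$.

\section{Application to power costs and learning curves}\label{sec:app}

The convex costs considered in \cite{BLMP} are the powers $x^\beta$. For $\beta>2$ their price tends to zero with the effort, so Theorem~\ref{thm:main} does not apply directly. It does apply once a small participation cost $c_0$ is added.

\begin{corollary}\label{cor:power}
Let $c(x)=c_0+x^\beta$ for $x>0$, with $c_0,\beta>0$.
\begin{enumerate}
\item If $\beta\le2$, one DRep is optimal for every budget.
\item Fix $\beta>2$ and $B_0<2^{-\beta}$. If $B\le B_0$ and $B/c_0$ is large enough, every optimal committee is odd and has equal efforts. Its size is $(1-2/\beta+o(1))B/c_0$ as $B/c_0\to\infty$.
\end{enumerate}
\end{corollary}

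In the second case the total information has order $(B/c_0)\,c_0^{2/\beta}$, which can be small, moderate or large. This is where the uniformity of Theorem~\ref{thm:main} is needed.

Next, suppose that studying at cost $t$ gives the effort
\begin{equation}\label{eq:learning}
x=\bar x\,(1-e^{-\mu t})^{\xi},\qquad \mu>0,\quad \xi\ge1,\quad 0<\bar x\le1/2 .
\end{equation}
The case $\bar x=1/2$ is the family that \cite{BLMP} derives from the learning curves of \cite{Mur}. A smaller $\bar x$ means that some uncertainty survives any amount of study.

\begin{corollary}\label{cor:learning}
For the cost defined by \eqref{eq:learning}, the following holds.
\begin{enumerate}
\item If $\bar x=1/2$, one DRep is optimal for every budget.
\item If $\bar x<1/2$, the information $y(t)$ bought at cost $t$ has a unique maximizer $t_*$ of $y(t)/t$. For all large $B$, every optimal committee is odd, has equal efforts, and has $B/t_*+O(1)$ members.
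\end{enumerate}
\end{corollary}

\begin{remark}
The first part contradicts Observation~1 in the arXiv version of \cite{BLMP}, by which three DReps overtake one at $B\approx4.35$ when $\mu=1$ and $\xi=2$. At that budget $x^*(1)\approx0.487$ and $x^*(3)\approx0.293$, so the success probabilities are about $0.987$ for one DRep and $0.889$ for three.
\end{remark}

\section{Conclusions}

For regular costs and a budget that pays for many DReps, the restriction to equal efforts loses nothing. The optimal size can be read from the price of information near its minimum, and a scheme that sees only delegation shares attains the optimum in every pure equilibrium. Our proof gives no numerical value for $K_0$. It also leaves out prices with a kink at the minimum or with several minimizers, and the boundary case $r_\infty=2r_*$.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{le:exchange}}

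The bounds on $A_k$ follow from $2t\le e^{2t}-1\le2te^{2t}$. For odd $k$, the derivative of $\psucc(x,k)$ in $x$ is $k$ times the probability that $k-1$ votes tie, so it is proportional to $(1-4x^2)^{(k-1)/2}$. In the variable $y=I(x)$, the derivative is proportional to $g_k(y)$. Since $\psucc$ runs from $1/2$ to $1$, it equals $1-Q_k/2$.

Let $\zeta$ have density $g_k$, and put $h(t)=t\omega(t)=\frac12(t+t\coth t-1)$. Differentiation gives
\[
(tg_k(t))'=\big(\tfrac12-kt-h(t)\big)g_k(t).
\]
Integrating over $(0,\infty)$ and over $(y,\infty)$, we get
\[
\E[k\zeta+h(\zeta)]=\tfrac12,\qquad y\,g_k(y)=\Cov\big(k\zeta+h(\zeta),\mathbf 1_{\zeta>y}\big).
\]
Also $\partial_kQ_k(y)=-\Cov(\zeta,\mathbf 1_{\zeta>y})$. The formula in the lemma therefore holds with
\[
\alpha_k(y)=\frac{\E h(\zeta_+)-\E h(\zeta_-)}{\E\zeta_+-\E\zeta_-},
\]
where $\zeta_+$ and $\zeta_-$ are $\zeta$ conditioned on $\zeta>y$ and on $\zeta\le y$. We have $(t\coth t)'=(\sinh t\cosh t-t)/\sinh^2t\in(0,1)$. Thus $h'\in(1/2,1)$, and so $\alpha_k(y)\in(1/2,1)$.

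As $\omega$ is Lipschitz, $|\alpha_k(y)-\omega(y)|$ is at most a constant times
\[
\frac{\E[\zeta_+(\zeta_+-y)]+\E[\zeta_-(y-\zeta_-)]}{\E\zeta_+-\E\zeta_-}.
\]
Since $e^{kt}g_k(t)$ decreases, $\zeta_+-y$ and $\zeta_-$ are stochastically smaller than an exponential variable of rate $k$. So the numerator is at most $2y/k+2/k^2$. Since $g_k$ decreases, $\E\zeta_-\le y/2$. Since $h(t)\le t$, we have $\E\zeta_+\ge\E\zeta\ge1/(2k+2)$. So the denominator is at least $\frac12\max\{y,1/(2k+2)\}$, and the ratio is $O(1/k)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this proof, $O(\cdot)$, $\lesssim$ and $\asymp$ hide positive constants that depend only on $M$. We minimize $Q=2(1-\pbest)$. This is enough, because $\psucc\le\pbest$ with equality at equal efforts.

We allow the aggregator to see, besides the votes, an independent signal with law $\mathcal N(\pm\nu,1)$, where the sign is the correct outcome. Let $\epsilon_i$ be uniform signs and $G$ a standard Gaussian, all independent, and put
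\[
J=\sum_i\ln\cosh\lambda_i+\frac{\nu^2}2,\qquad S=\sum_i\lambda_i\epsilon_i+\nu G,\qquad \tanh\lambda_i=2x_i .
\]
Under the two outcomes, the observations have densities $e^{-J\pm S}$ with respect to the law of $(\epsilon,G)$. The best rule picks the larger density, so
\begin{equation}\label{eq:Q}
Q=e^{-J}\,\E e^{-|S|}.
\end{equation}

\paragraph{Step 1: Removing the experts.}
Take an affordable profile and discard its inactive DReps. Call $i$ an \emph{expert} if $I(x_i)>My_*$. Her vote has the law of the sign of an $\mathcal N(\pm\nu_i,1)$ signal, where $\Pr[|G|\le\nu_i]=2x_i$. Comparing a square with its inscribed disc under the planar Gaussian measure gives $4x_i^2\ge1-e^{-\nu_i^2/2}$, that is, $\nu_i^2/2\le2I(x_i)$.

Replace the votes of the experts by these signals. This cannot increase $Q$, and the signals together are equivalent to one signal with $\nu^2=\sum\nu_i^2$. By (R3), the experts cost at least $(1+\frac1{2M})\,r(y_*)\,\nu^2/2$. We call the result the \emph{relaxed profile}. From now on, $i$ ranges over the non-experts.

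Define $\ell>0$ by $\ln\cosh\ell=y_*$. Then $\ell\le M+1$ and $y_*\asymp\ell^2$. Put
\[
u_i=\frac{\lambda_i}{\ell},\qquad \gamma=\frac{\nu^2}{\ell^2},\qquad z(u)=\frac{\ln\cosh(\ell u)}{y_*},\qquad z_i=z(u_i).
\]
The function $z$ is convex with $z(0)=0$ and $z(1)=1$, so $z_i\le M$ implies $u_i\le M$. On $[0,M]$ we have $z'(u)\asymp u$, and hence $z(u)\asymp u^2$ and $|z(u)-1|\asymp|u-1|$. Let
\[
j=\frac J{y_*},\qquad V=\sum_iu_i^2+\gamma,\qquad N=\sum_iu_i^2(u_i-1)^2+\gamma .
\]
Then $V\asymp j$ and $N\lesssim j$. In units of $c(x_*)$, DRep $i$ costs $z_i+D(z_i)$, where $D(z)=z\rho(z)$. By (R1), $D(z_i)\gtrsim u_i^2(u_i-1)^2$. The budget constraint therefore gives
\begin{equation}\label{eq:budget}
K-j\ \ge\ \sum_iD(z_i)+\frac{\nu^2}{4My_*}\ \gtrsim\ N .
\end{equation}

\paragraph{Step 2: An estimate for all relaxed profiles.}
In this step we assume $j\ge1$ and do not use the budget. The characteristic function of $S/\ell$ is $\varphi(s)=e^{-\gamma s^2/2}\prod_i\cos(u_is)$. The Fourier representation of $e^{-\ell|t|}$ turns \eqref{eq:Q} into
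\[
Q=\frac\ell\pi e^{-jy_*}W,\qquad W=\int_{\mathbb R}\frac{\varphi(s)}{\ell^2+s^2}\,ds=\frac\pi\ell\,\E e^{-|S|}.
\]
For real $t\ge1$, define
\[
F(t)=\int_{|s|\le1/M}\frac{\cos^ts}{\ell^2+s^2}\,ds,\qquad H(t)=ty_*-\ln F(t),\qquad \eta(t)=\ell^2+\frac{\ell}{\sqrt t}.
\]
On the range of integration, $-\ln\cos s\asymp s^2$. It follows that
\begin{equation}\label{eq:FH}
\begin{gathered}
F(t)\asymp\min\Big\{\frac1\ell,\frac1{\ell^2\sqrt t}\Big\}\asymp\frac1{\sqrt t\,\eta(t)},\\
H'(t)=\frac1{F(t)}\int_{|s|\le1/M}\cos^ts\ \frac{y_*-\ln\cos s}{\ell^2+s^2}\,ds\asymp\eta(t).
\end{gathered}
\end{equation}

\emph{The central part.} The function $q(v)=2v^{-1}\ln\cosh\sqrt v$ is smooth and positive on $[-1,\infty)$, with $q(0)=1$ and $q(-s^2)=-2s^{-2}\ln\cos s$. For $|s|\le1/M$ and $u\le M$,
\[
\ln\cos(us)-z(u)\ln\cos s=-\frac{u^2s^2}{2}\left[q(-u^2s^2)-q(-s^2)\frac{q(\ell^2u^2)}{q(\ell^2)}\right].
\]
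Since $q$ is Lipschitz on compact sets, the bracket is $O(|u-1|(s^2+\ell^2))$. The Gaussian signal contributes to $\ln\varphi(s)-j\ln\cos s$ a term $-\gamma s^2/2$ times the bracket at $u=0$. Summing and applying Cauchy--Schwarz,
\[
|\ln\varphi(s)-j\ln\cos s|\lesssim\sqrt{VN}\,s^2(s^2+\ell^2).
\]
Both $\varphi(s)$ and $\cos^js$ are at most $e^{-\min\{V,j\}s^2/2}$ on this range. Integrating, we get
\begin{equation}\label{eq:central}
W=F(j)+R+O(\sqrt N/j),\qquad\text{where }R=\int_{|s|>1/M}\frac{\varphi(s)}{\ell^2+s^2}\,ds .
\end{equation}

\emph{The outer part.} As in \cite{Haa}, the weighted AM--GM inequality gives
\[
|\varphi(s)|\le\sum_i\frac{u_i^2}{V}|\cos(u_is)|^{V/u_i^2}+\frac\gamma Ve^{-Vs^2/2}.
\]
The function $|\cos(u_is)|^{V/u_i^2}$ has period $\pi/u_i\ge\pi/M$. Its integral over a period is at most $\sqrt{2\pi/V}$, because $\cos v\le e^{-v^2/2}$ for $|v|\le\pi/2$. So $|\varphi|$ has integral at most $\sqrt{2\pi/V}$ over every interval of length $\pi/M$. Consequently,
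\begin{equation}\label{eq:tail}
\int_{|s|>s_1}\frac{|\varphi(s)|}{\ell^2+s^2}\,ds\lesssim\frac1{s_1\sqrt j}\qquad\text{for all }s_1\ge1/M .
\end{equation}
By \eqref{eq:FH}--\eqref{eq:tail}, $W/F(j)=1+O(\eta(j))$.

\emph{A lower bound.} We also need $W\gtrsim F(j)$. Let $\sigma^2=\E S^2=\ell^2V$. If $\sigma\le1$, Jensen's inequality gives $\E e^{-|S|}\ge1/e$. If $\sigma>1$, let $\psi(t)=\sgn(t)(1-e^{-|t|})$, so that $\psi'(t)=e^{-|t|}$. The mean value theorem and Gaussian integration by parts give
\[
\E[\epsilon_i\psi(S)]\le\lambda_ie^{2\lambda_i}\,\E e^{-|S|},\qquad \E[G\psi(S)]=\nu\,\E e^{-|S|}.
\]
Moreover, $\E S^4\le3\sigma^4$ and H\"older's inequality give $\E|S|\ge\sigma/\sqrt3$. Therefore
\[
\sigma^2\,\E e^{-|S|}\gtrsim\E[S\psi(S)]\ge\E|S|-1/e\ge\sigma/5 .
\]
In both cases $W\gtrsim1/(\ell(1+\sigma))\asymp F(j)$. Define the \emph{score} $L=-\ln(\pi Q/\ell)$. Since $\eta\lesssim1$, we have shown that
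\begin{equation}\label{eq:score}
\frac W{F(j)}\asymp1,\qquad L=H(j)-\ln\frac{W}{F(j)}=H(j)+O(\eta(j)).
\end{equation}

\paragraph{Step 3: Good profiles waste a bounded amount.}
Consider any sequence of $M$-regular instances with $K\to\infty$. Limits below are taken along it, and $\ell$ may vary. The \emph{reference committee} has an odd size in $(K-2,K]$ and equal efforts, and spends the whole budget. By (R2), its level is $(1+O(1/K))y_*$, so its value of $j$ is $j_0=K-O(1/K)$. Let $L_0$ be its score.

Call an affordable profile \emph{competitive} if its $Q$ is at most that of the reference committee. Choose a competitive profile in each instance and relax it, so that $L\ge L_0$.

If $1\le j\le j_0$, then \eqref{eq:score} gives $H(j_0)-H(j)\lesssim\eta(j)$. On the other hand, $\eta(j+t)\ge\eta(j)/\sqrt{1+t}$, so \eqref{eq:FH} gives
\[
H(j_0)-H(j)\gtrsim\eta(j)\int_0^{j_0-j}\frac{dt}{\sqrt{1+t}} .
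\]
Hence $j_0-j\lesssim1$. If $j<1$, we could increase $\nu$ until $j=1$ without lowering the score, and the same argument would bound $j_0$, which is impossible for large $K$. Together with \eqref{eq:budget}, this yields
\begin{equation}\label{eq:bounded}
0\le K-j\lesssim1,\qquad N\lesssim1 .
\end{equation}

\paragraph{Step 4: Parity.}
The \emph{core} consists of the $m$ DReps with $|u_i-1|<1/2$. Let $\bar u$ be the mean of their $u_i$, and let $b_i=u_i-\bar u$. Write $S/\ell=\bar uT+Y$, where
\[
T=\sum_{\text{core}}\epsilon_i,\qquad Y=\sum_{\text{core}}b_i\epsilon_i+\sum_{\text{others}}u_i\epsilon_i+\sqrt\gamma\,G .
\]
Put $d^2=\E Y^2$. The definition of $N$ gives $d^2\le4N$ and $\sum_{\text{core}}(u_i-1)^2\le4N$. By \eqref{eq:bounded}, $j=m+O(1+\sqrt m)$, so $m/K\to1$ and $\bar u\to1$. We claim that
\begin{equation}\label{eq:R}
R=\sqrt{\frac{2\pi}m}\,\big(\E\,p(m+Y)+o(1)\big),\qquad\text{where }p(t)=\sum_{a\in\mathbb Z\setminus\{0\}}\frac{\cos(a\pi t)}{\ell^2+a^2\pi^2}.
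\end{equation}

Fix an integer $a\ne0$ and a real $t$, and let $s=(a\pi+t/\sqrt m)/\bar u$. Since $T\equiv m\pmod2$, $s\to a\pi$ and $d\lesssim1$,
\[
\varphi(s)=(-1)^{am}\,\E e^{\mathrm i tT/\sqrt m+\mathrm i a\pi Y}+o(1).
\]
The core contributes the factor $\prod\cos(t/\sqrt m+a\pi b_i)$ to this expectation. Only $O(m^{1/3})$ indices have $|b_i|>m^{-1/6}$, and deleting $t/\sqrt m$ from their factors changes the product by $o(1)$. For the remaining indices, use $\ln\cos v=-v^2/2+O(v^4)$. The fourth-order terms sum to $o(1)$. So do the cross terms, because $\sum_{\text{core}}b_i=0$ and hence the remaining $b_i$ sum to $O(m^{1/3})$. The core factor is thus $e^{-t^2/2}\prod\cos(a\pi b_i)+o(1)$, and
\[
\varphi(s)=e^{-t^2/2}\,\E\cos\big(a\pi(m+Y)\big)+o(1).
\]
To integrate this, use $|\cos v|\le e^{-\frac12\sin^2v}$ and $\sin^2(u_is)\ge\frac12\sin^2(\bar us)-b_i^2s^2$. They give
\[
|\varphi(s)|\le\exp\Big(\frac{d^2s^2}2-\frac m4\sin^2(\bar us)\Big).
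\]
On the interval $|\bar us-a\pi|\le\pi/2$, this is at most $e^{-t^2/\pi^2}$ times a constant depending on $a$ and $M$. By dominated convergence, that interval contributes the $a$-th term of \eqref{eq:R}. The same bound makes the range $1/M<|s|\le\pi/(2\bar u)$ negligible. By \eqref{eq:tail}, the intervals with $|a|>a_1$ contribute $O(1/(a_1\sqrt m))$, and so do the corresponding terms of \eqref{eq:R}. Letting $a_1\to\infty$ proves the claim.

The function $p$ is bounded uniformly in $\ell$ and has period $2$. Computing Fourier coefficients shows that
\[
p(t)=\frac{\cosh(\ell(1-t))}{\ell\sinh\ell}-\frac1{\ell^2}\qquad\text{for }0\le t\le2 .
\]
Hence $p(t)-p(1)\gtrsim\|t\|^2$, where $\|t\|$ denotes the distance from $t$ to the nearest \emph{odd} integer.

The function $F$ is decreasing and log-convex, and $F(K/2)\lesssim F(K)$. With \eqref{eq:bounded}, this gives $F(j)/F(K)\to1$. Put $\theta=\sqrt{2\pi/K}/F(K)\asymp\eta(K)$. By \eqref{eq:central} and \eqref{eq:R},
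\[
W/F(j)=1+\theta\big(\E\,p(m+Y)+o(1)\big).
\]
For the reference committee, the same ratio is $1+\theta(p(1)+o(1))$. By \eqref{eq:score}, both ratios lie between two positive constants, where the logarithm has derivative $\asymp1$. Also $H(K)-H(j)\asymp\theta(K-j)$ and $H(K)-H(j_0)=o(\theta)$. So, for some $\kappa>0$ depending only on $M$,
\[
0\ \ge\ \frac{L_0-L}{\theta}\ \ge\ \kappa(K-j)+\kappa\,\E\|m+Y\|^2-o(1).
\]
Both terms on the right are nonnegative, so both tend to zero. By \eqref{eq:budget}, $N\to0$, and hence $d\to0$. Then $\E\|m+Y\|^2\to0$ forces $m$ to be odd for all large $K$.

\paragraph{Step 5: Exact equality of the efforts.}
If $d=0$, there were no experts and the original profile consists of $m$ equal efforts. Suppose that $d>0$. We construct a strictly better affordable committee of size $m$.

Since $T$ is odd, it is never zero, and
\[
|\bar uT+Y|-\bar u|T|\ \le\ \sgn(T)Y+2|Y|\,\mathbf 1_{|Y|>\bar u|T|}\ \le\ \sgn(T)Y+\frac{2Y^4}{\bar u^3|T|^3}.
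\]
Given $T$, the sum $\sum_{\text{core}}b_i\epsilon_i$ is twice the sum of a sample drawn without replacement from the $b_i$, which have mean zero. So $\E[Y\mid T]=0$. By \cite[Theorem 4]{Hoe}, the expectation of a continuous convex function of such a sum is at most its value under sampling with replacement. For the fourth power, that value is at most $4(\sum b_i^2)^2$. The rest of $Y$ is independent of the core, so $\E[Y^4\mid T]\lesssim d^4$. Finally, $\E|T|^{-3}\lesssim m^{-1/2}$, since every value of $T$ has probability $O(m^{-1/2})$.

The tangent bound $e^{-\ell v}\ge e^{-\ell v_0}(1-\ell(v-v_0))$ at $v_0=\bar u|T|$ now gives
\[
\E e^{-|S|}\ge\E e^{-\ell\bar u|T|}-O(\ell d^4/\sqrt m).
\]
Let $\bar z$ be the mean of the $z_i$ over the core, and let $\hat z=j/m$. Then $z(\bar u)\le\bar z\le\hat z\le\bar z+O(d^2/m)$. A committee of $m$ DReps at level $\hat zy_*$ has total information $J$, and its members have $\lambda\ge\ell\bar u$. By \eqref{eq:Q},
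\begin{equation}\label{eq:quartic}
Q\ge Q_m(\hat zy_*)-O\big(e^{-J}\ell d^4/\sqrt m\big).
\end{equation}

As $N\to0$, the $z_i$ in the core tend to $1$ uniformly. By (R2), $D''\ge1/M$ in a neighbourhood of $1$ that depends only on $M$. Writing variances as sums of squared pairwise differences shows that $\sum_{\text{core}}(z_i-\bar z)^2\asymp\sum_{\text{core}}b_i^2$. Outside the core, $D(z_i)\gtrsim u_i^2$. The first inequality in \eqref{eq:budget} therefore gives
\[
K\ge j+mD(\bar z)+2\kappa'd^2
\]
for some $\kappa'>0$ depending only on $M$. Put $\tilde z=\hat z+\kappa'd^2/m$. Since $D'(1)=0$ and $\tilde z-\bar z=O(d^2/m)$, a committee of $m$ DReps at level $\tilde zy_*$ costs
\[
m\tilde z+mD(\tilde z)=j+\kappa'd^2+mD(\bar z)+o(d^2)\le K .
\]
So it is affordable. The interval $[\hat zy_*,\tilde zy_*]$ has length $\asymp\ell^2d^2/m$, and on it $g_m\asymp\sqrt m\,e^{-J}/\ell$ by Lemma~\ref{le:exchange}. Thus
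\[
Q_m(\hat zy_*)-Q_m(\tilde zy_*)\gtrsim e^{-J}\ell d^2/\sqrt m .
\]
Since $d\to0$, comparison with \eqref{eq:quartic} gives $Q_m(\tilde zy_*)<Q$ for large $K$. The new committee beats the relaxed profile, and hence the original one.

The sequence and the competitive profiles were arbitrary. So, once $K$ exceeds a bound depending only on $M$, every competitive profile either is an odd equal-effort committee of size at most $2K$, or is strictly worse than an affordable one. There are finitely many such sizes, and for each of them the largest affordable effort is best. The minimum of $Q$ is therefore attained, and only at such committees. By Step 4, their size satisfies $k/K\to1$. By (R2), they then spend the whole budget.

\paragraph{Step 6: The size.}
Let $k$ be an optimal size, again along a sequence with $K\to\infty$. For real $t\in[k-2,k+2]$, let $z$ be the solution near $1$ of $z(1+\rho(z))=K/t$, and put $y=zy_*$. Let $\varepsilon=z\rho'(z)/(1+\rho(z))$. Then $dy/dt=-y/(t(1+\varepsilon))$, and Lemma~\ref{le:exchange} gives
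\[
\frac d{dt}Q_t(y)=\frac{y\,g_t(y)}{t(1+\varepsilon)(t+\alpha_t(y))}\cdot\big(\alpha_t(y)-t\varepsilon\big).
\]
The first factor is positive, and is constant on the interval up to a factor $1+o(1)$. Indeed, $ty$, $\ln y$ and $\ln A_t$ all have derivative $o(1)$. For $\ln A_t$, the derivative is the mean of $g_t$, which is at most $1/t$.

By (R2), $t\varepsilon=\chi(K-t)(1+o(1))$. Also $\alpha_t(y)=\omega(y_*)+o(1)$. The second factor is thus $\chi(t-K+\Delta)+o(1+|k-K|)$. Optimality of $k$ makes the integral of the derivative nonpositive over $[k-2,k]$ and nonnegative over $[k,k+2]$. Since $\chi\asymp1$ and $\Delta\lesssim1$, this means that
\[
k-1-K+\Delta\le o(1+|k-K|),\qquad k+1-K+\Delta\ge-o(1+|k-K|).
\]
Hence $|k-(K-\Delta)|\le1+o(1)$. This holds along every sequence of $M$-regular instances with $K\to\infty$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:large}}

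In the first part, Taylor's theorem near $y_*$, the two conditions at the ends, and continuity in between give (R1)--(R3) with an $M$ that does not depend on $B$. Theorem~\ref{thm:main} applies.

For the second part, a single DRep reaches the level $y_B\sim B/r_\infty$, and
\[
Q_1(y)=\frac{e^{-2y}}{1+\sqrt{1-e^{-2y}}}.
\]
Take an affordable profile with levels $y_1\ge y_2\ge\cdots$ and $Q\le Q_1(y_B)$. Its total information is $J\le B/r_*$. We have $\lambda_i=y_i+\ln(1+2x_i)\le y_i+\sqrt{2y_i}$. By \eqref{eq:Q} and Jensen's inequality,
\[
2y_B\le-\ln Q\le J+\Big(\sum\lambda_i^2\Big)^{1/2}\le J+\Big(\sum y_i^2\Big)^{1/2}+\sqrt{2J}.
\]
Let $J_+$ be the sum of the levels above $\sqrt B$, and let $J_-=J-J_+$. The budget gives $r_\infty J_++r_*J_-\le B+o(B)$. Therefore
\[
2J_++\frac{2r_*}{r_\infty}J_--o(B)\ \le\ \frac{2B}{r_\infty}\ \le\ J_++J_-+\sqrt{y_1J_+}+o(B).
\]
As $2r_*>r_\infty$ and $\sqrt{y_1J_+}\le J_+$, this forces $J_-=o(B)$ and $y_1\sim J_+\sim B/r_\infty$. So the other DReps have total information $J'=o(B)$.

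Suppose that $J'>0$. Let $X$ be the sum of their votes weighted by $\lambda_i$, counting a correct vote as $+1$ and a wrong one as $-1$. It has mean $\sum\lambda_i\tanh\lambda_i\le2J'$ and variance $\sum\lambda_i^2/\cosh^2\lambda_i\le2J'$. The best rule can repair a mistake of the first DRep only if $X\ge\lambda_1\ge y_1$. Markov's inequality for $X^2$ gives
\[
Q\ge Q_1(y_1)\Big(1-\frac{2J'+4J'^2}{y_1^2}\Big)=Q_1(y_1)\big(1-o(\min\{J',1\})\big).
\]
On the other hand, $\Gamma(y_B)-\Gamma(y_1)\ge r_*J'$, and $\Gamma'<2r_*$ at large levels. So $y_B-y_1\ge J'/2$, and $Q_1(y_B)\le e^{-J'}Q_1(y_1)<Q$ for large $B$. This is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

For $\beta\le2$, both $c_0/I(x)$ and $x^\beta/I(x)$ decrease, so Lemma~\ref{le:one} applies.

For $\beta>2$, put $b=\beta/2$. Then $\Gamma(y)=c_0+(y/2)^b\phi(y)$, where $\phi(y)=((1-e^{-2y})/(2y))^b$ is smooth and positive with $\phi(0)=1$. Define $y_0$ by $(b-1)(y_0/2)^b=c_0$. Then
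\[
\frac{y_0}{c_0}\,r(zy_0)=\frac1z+\frac{z^{b-1}}{b-1}\,\phi(zy_0).
\]
As $B/c_0\to\infty$, we have $c_0\to0$ and $y_0\to0$. The right side then converges, with all derivatives on compact sets, to $1/z+z^{b-1}/(b-1)$. This limit has a unique minimum, at $z=1$, and it is nondegenerate.

Since $B\le B_0<2^{-\beta}$, the affordable levels are bounded, so $\phi$ is bounded away from zero on them. The right side is therefore uniformly large at affordable $z$ that are very small or very large. Hence the instances are $M$-regular for some $M=M(\beta,B_0)$, with $y_*\sim y_0$ and $c(x_*)\sim c_0\beta/(\beta-2)$. Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Corollary~\ref{cor:learning}}

Put $s=1-e^{-\mu t}$ and $A=4\bar x^2$. Then $y(t)=-\frac12\ln(1-As^{2\xi})$, and
\[
y'(t)=\frac{\mu\xi As^{2\xi-1}(1-s)}{1-As^{2\xi}},\qquad s\,\frac{d\ln y'}{ds}=\frac{2\xi}{1-As^{2\xi}}-\frac1{1-s}.
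\]
So $y''$ has the sign of $2\xi(1-s)-1+As^{2\xi}$. On $(0,1)$ this expression decreases strictly from $2\xi-1>0$ to $A-1$.

If $A=1$, then $y$ is convex, so the price $t/y(t)$ decreases and Lemma~\ref{le:one} applies.

If $A<1$, then $y$ is bounded and $y''$ changes sign once. The function $ty'-y$ has derivative $ty''$, so it rises from $0$ and then falls to a negative limit. It has exactly one positive zero $t_*$, and $y''(t_*)<0$. Thus the price has the unique minimizer $y_*=y(t_*)$, and $r''(y_*)=\Gamma''(y_*)/y_*>0$. The price tends to infinity as $t\to0$ and as $t\to\infty$, and is infinite at unreachable levels. The first part of Theorem~\ref{thm:large} applies, with $c(x_*)=t_*$. \qed

\end{document}
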